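\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\P{{\mathbb P}}
\def\F{{\mathcal F}}
\DeclareMathOperator{\E}{\mathbb E}

\title{The relative efficiency of sequential tests:\\ at most 75\% is saved in every Gaussian testing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two simple hypotheses on the drift of a Brownian motion, sequential sampling reduces the average sample size by at most 75\%. Can more be saved in a more complicated problem? We show that it cannot. The drift may have any dimension, finite or infinite, and the hypotheses may be any finite or countable collection of disjoint sets. If a sequential test has error probability at most $\alpha\leq 0.05$ and expected sample size at most $m$, then an explicit test with fixed sample size $4m$ also has error probability at most $\alpha$. The factor 4 is optimal. Moreover, the smallest relative efficiency over all such problems agrees with that of Wald's problem to second order as $\alpha\to0$, although it is always strictly smaller. We also treat asymmetric error bounds, and we construct a single fixed-sample test that competes with a given sequential test at all error levels at once. The proofs combine Borell's noise stability theorem with optimal stopping.
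\end{abstract}

\section{Introduction}

A statistician who may stop as soon as the evidence is convincing needs fewer observations, on average, than one who fixes the sample size beforehand. The size of this gain is well understood for two simple hypotheses on a normal mean. Most testing problems, however, involve composite hypotheses, more than two hypotheses, or many parameters, and then neither the best sequential test nor the best fixed-sample test is usually known. This leads to the following question: is there a limit to what sequential sampling can save that is valid in all of these problems?

In this article we answer the question for observations of a Brownian motion with an unknown drift. The {\bf relative efficiency} of a testing problem is the minimax expected sample size of sequential tests, divided by the fixed sample size needed for the same error bound $\alpha$.

For two simple hypotheses, Wald's sequential probability ratio test (SPRT) is optimal, and the relative efficiency is an explicit function $f(\alpha)$ which tends to $\frac14$ as $\alpha\to0$, see \cite{A}, \cite{Be} and \cite[Chapter 4]{S}. Recently, Doerks, Ekstr\"om and Wang \cite{DEW} proved that $f$ increases from $\frac14$ to $\frac2\pi$, found its rate of convergence at zero, and extended the lower bound $\frac14$ to asymmetric errors. Their paper is the starting point of this one. For a fixed finite set of drifts, the limit $\frac14$ follows from the classical error exponents, cf.\ \cite{BV} and \cite{LJ}, and asymptotic efficiencies of several tests of a normal mean were computed in \cite{Berk}. For testing discrete distributions, Fawzi, Flammarion, Garivier and Oufkir \cite{FFGO} found a factor 4 when the alphabet is small compared with $\ln(1/\alpha)$, and they bounded the worst-case gain by an unspecified constant for large alphabets.

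These results come from evaluating the two sample sizes separately in a given problem. The usual general device is to truncate a sequential procedure and to take a majority vote among independent runs, see \cite{FC2FB} for recent reductions of this type. When only the expected sample size is controlled, this device costs a factor of order $\ln(1/\alpha)$. We are not aware of any earlier positive lower bound on the relative efficiency that is uniform both in the hypotheses and in small $\alpha$.

Our main result (Theorem~\ref{main}) states that the relative efficiency is at least $\frac14$ for {\bf every} collection of hypotheses, in {\bf every} dimension, whenever $\alpha\leq0.05$. No convexity or regularity is assumed. The proof is constructive. One runs the sequential test on Brownian bridges that end at the observed point, and takes a vote in which runs that stop early carry more weight. We also show that the infimum of the relative efficiency over all problems lies between $f(\alpha)-\frac{1}{3\ln(1/\alpha)}$ and $f(\alpha)$ for small $\alpha$. Wald's problem is thus the most favourable one for sequential sampling to second order. It is never exactly the most favourable one, and the bound $\frac14$ fails for $\alpha>\frac38$ (Proposition~\ref{examples}).

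For two arbitrary hypotheses with {\bf asymmetric} error bounds $\alpha,\beta\leq0.05$, the factor 4 remains valid (Theorem~\ref{mainasym}). In addition, there is a conversion that needs no knowledge of the error probabilities. It turns an error $\alpha$ at a given parameter into an error of order $\alpha/\sqrt{\ln(1/\alpha)}$ at that parameter, which is the optimal order (Theorem~\ref{alllevels}).

Section~\ref{sec2} contains the set-up and the construction of the vote. The main result and its sharpness are proved in Section~\ref{sec3}, and Section~\ref{sec4} deals with unequal error bounds.

\section{Testing general hypotheses on an unknown drift}\label{sec2}

Let $J$ be a finite or countable set, let $W=(W^j)_{j\in J}$ consist of independent standard Brownian motions, and let
\[X_t=\theta t+W_t,\]
where $\theta\in\R^J$ is unknown. Countable $J$ covers the Gaussian white noise model. The hypotheses are
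\[H_i:\theta\in\Theta_i,\qquad i\in I,\]
where $I$ is finite or countable and the sets $\Theta_i\subseteq\R^J$ are disjoint. For $\theta$ in $\Theta:=\bigcup_i\Theta_i$, we write $i(\theta)$ for the index of the true hypothesis and $\P_\theta$ for the corresponding measure.

As usual, $\Phi$ and $\varphi$ are the standard normal distribution function and density. We set $z_\alpha:=-\Phi^{-1}(\alpha)$, and we write $\E[Y;A]$ for $\E[Y1_A]$.

\subsection{Sequential and fixed sample sizes}

Let $(\F_t)$ be the right-continuous filtration generated by $X$ and by an independent uniform variable, which is available at time 0 for randomization. A test is a pair $(\tau,d)$, where $\tau$ is a stopping time and $d$ is an $\F_\tau$-measurable variable with values in $I$. It has error bound $\alpha\in(0,\frac12)$ if $\P_\theta(d\neq i(\theta))\leq\alpha$ for all $\theta\in\Theta$. Define
\begin{align*}
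M_\alpha&:=\inf\Big\{\sup_{\theta\in\Theta}\E_\theta[\tau]:(\tau,d)\text{ has error bound }\alpha\Big\},\\
T_\alpha&:=\inf\{T>0:\text{some test with }\tau\equiv T\text{ has error bound }\alpha\}.
\end{align*}
In Wald's problem, where $X$ is one-dimensional and $\theta=\pm1$, we have $T_\alpha=z_\alpha^2$. Moreover, $M_\alpha$ is attained by the SPRT $\tau_\alpha$, which stops when $|X|$ reaches $\frac12\ln\frac{1-\alpha}{\alpha}$ and has both error probabilities equal to $\alpha$. The relative efficiency is then
\[f(\alpha)=\frac{\eta(\alpha)}{z_\alpha^2},\qquad\text{where}\qquad\eta(\alpha)=\E_{\pm1}[\tau_\alpha]=\frac{1-2\alpha}{2}\ln\frac{1-\alpha}{\alpha},\]
see \cite[Chapter 4]{S} or \cite{DEW}.

\subsection{From a sequential test to a fixed-sample test}

Fix a test $(\tau,d)$ and $T>0$. Given $X_T=x$, the path $(X_t)_{t\leq T}$ is a Brownian bridge from $0$ to $x$, whatever the value of $\theta$. Let $\E^x$ denote expectation when the test is run on such a bridge, with independent randomization. For $z\geq\sqrt{2.7}$, put
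\begin{equation}\label{weights}
b=b(z):=\frac23\Big(z+\frac1z\Big),\qquad\gamma=\gamma(z):=b^2-\frac23,\qquad w_z(t):=(1-t)^+e^{-\gamma(t-1/4)}.
\end{equation}
Note that $\gamma=\frac49(z^2+\frac12+z^{-2})$, so $0<\gamma\leq0.6z^2$. The vote for a set $S\subseteq I$ is
\[V^z_S(x):=\E^x\big[w_z(\tau/T);\,d\in S\big].\]
This is well defined, since runs that have not stopped before $T$ have weight zero. For every $\theta$ we have
\begin{equation}\label{cond}
V^z_S(X_T)=\E_\theta\big[w_z(\tau/T)1_{\{d\in S\}}\,\big|\,X_T\big].
\end{equation}
We let $d^z$ be the first index $i$, in some fixed enumeration of $I$, that maximizes $V^z_{\{i\}}(X_T)$. Then $(T,d^z)$ is a test with a fixed sample size. Apart from the weights, \eqref{cond} is the familiar Rao--Blackwell step.

\subsection{Scaling}

The process $X_{Tt}/\sqrt T$ is a Brownian motion with drift $\sqrt T\theta$, and this change of variables replaces $\tau$ by $\tau/T$. Since the hypotheses are arbitrary, we may take $T=1$ in all proofs concerning the votes.

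\section{Relative efficiency}\label{sec3}

In this section we study the function
\[\kappa(\alpha):=\inf\frac{M_\alpha}{T_\alpha},\]
where the infimum is taken over all $J$, $I$ and $(\Theta_i)_{i\in I}$ for which $0<T_\alpha<\infty$. Thus $1-\kappa(\alpha)$ is the largest reduction that sequential sampling can provide. Wald's problem shows that $\kappa\leq f$.

\begin{theorem}\label{main}
Let $\alpha\in(0,0.05]$ and $z=z_\alpha$. Let $(\tau,d)$ be any test, and let $T>0$. For every $\theta\in\Theta$ such that
\[\E_\theta[\tau]\leq\frac T4\qquad\&\qquad\P_\theta(d\neq i(\theta))\leq\alpha,\]
the fixed-sample test $(T,d^z)$ satisfies $\P_\theta(d^z\neq i(\theta))<\alpha$. Consequently, $T_\alpha\leq4M_\alpha$ in every testing problem, so that $\kappa\geq\frac14$ on $(0,0.05]$, and $\kappa(0+)=\frac14$.
\end{theorem}

\begin{remark}
The first assertion holds for each $\theta$ separately. A sequential test may of course stop much earlier at easy parameters than at hard ones. But for every $m$, its error bound is matched on the whole set $\{\theta:\E_\theta[\tau]\leq m\}$ by a test with sample size $4m$. Since $d^z$ depends only on $X_T$, the result also applies to independent $N(\theta,\mathrm{Id})$ observations in discrete time, with sample size $\lceil4m\rceil$.
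\end{remark}

\begin{remark}
For $\alpha\leq0.05$, every minimax lower bound for fixed-sample tests in a Gaussian shift model now holds for sequential tests as well, after division by 4. The theorem also extends to confidence intervals of fixed width for an arbitrary real functional $g(\theta)$. Indeed, let $d$ be real-valued, and call it correct if $|d-g(\theta)|\leq\delta$. The proof below shows that, with probability greater than $1-\alpha$, the measure $S\mapsto V_S^z(X_T)$ gives more than half of its mass to the correct values. Its median is then correct.
\end{remark}

We first record some properties of $h(x):=\varphi(x)/\Phi(-x)$, the reciprocal of the Mills ratio. It increases from $0$ to $\infty$ on $\R$, and Sampford \cite{Sa} proved that $0<h'<1$ and $h''>0$. With $r(x):=h(x)-x$ we have $h'=hr$ and $h''=h(r(r+h)-1)$, so
\begin{equation}\label{sampford}
0<rh<1<r(r+h).
\end{equation}
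For $x>0$ this gives $h^2<1+hx\leq1+\frac12(h^2+x^2)$, as well as $r<1/x$ and $r>1/(x+2r)$. Hence
\begin{equation}\label{mills}
x+\frac{x}{x^2+2}<h(x)<\sqrt{x^2+2}<x+\frac1x,\qquad x>0.
\end{equation}

The proof of Theorem~\ref{main} rests on three lemmas. In the first two, $\theta$ is fixed and dropped from the notation, and
\begin{equation}\label{event}
A\in\sigma(X_1)\quad\text{is an event with}\quad\P(A)=\Phi(-y),\quad y>0.
\end{equation}
We compare the continuous martingale $N_t:=\P(A\,|\,\F_t)$ with the corresponding martingale for a half-line,
\[N^*_t:=\P(Z_1>y\,|\,Z_t)=\Phi\Big(\frac{Z_t-y}{\sqrt{1-t}}\Big),\qquad 0\leq t<1,\]
where $Z$ is a one-dimensional standard Brownian motion.

\begin{lemma}\label{comparison}
Let $G:[0,1]^2\to\R$ be continuous, and convex in its second variable. For every stopping time $\tau\leq1$,
\[\E[G(\tau,N_\tau)]\leq\sup_\sigma\E[G(\sigma,N^*_\sigma)],\]
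where the supremum is taken over stopping times of $Z$ with values in $[0,1)$.
\end{lemma}

\begin{remark}
The comparison of $N$ with $N^*$ is the idea behind Eldan's proof \cite{El} of Borell's theorem. The passage from such a comparison to optimal stopping, by preservation of convexity, is borrowed from the study of volatility misspecification, see \cite{H} and \cite{Ek}.
\end{remark}

\begin{proof}
We use Borell's theorem \cite{Bo} in the following form. Let $\Xi,\Xi'$ be independent standard Gaussian vectors, let $\xi,\xi'$ be independent standard normal variables, and let $\rho,\bar\rho>0$ satisfy $\rho^2+\bar\rho^2=1$. If the Borel sets $\Gamma_0$ and $\Gamma$ have Gaussian measures $\Phi(a_0)$ and $\Phi(a)$, then
\begin{equation}\label{borell}
\P(\Xi\in\Gamma_0,\ \rho\Xi+\bar\rho\Xi'\in\Gamma)\leq\P(\xi>-a_0,\ \rho\xi+\bar\rho\xi'>-a).
\end{equation}
The inequality extends to $\R^J$ by approximation with cylinder sets.

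Fix $0\leq t<u<1$, and let $\rho^2=\frac{u-t}{1-t}$. The transition operator of $N^*$ from time $t$ to time $u$ is
\[K_{t,u}g(p)=\E\Big[g\Big(\Phi\Big(\frac{a+\rho\xi}{\bar\rho}\Big)\Big)\Big],\qquad a=\Phi^{-1}(p)\in[-\infty,\infty].\]
Let $g$ be continuous and convex on $[0,1]$. Then $K_{t,u}g$ is continuous, and we claim that it is convex. By uniform approximation we may assume that $g\in C^1$, and then
\[(K_{t,u}g)'(p)=\int_\R g'(\Phi(v))\frac{\varphi(v)\,\varphi\big(\frac{a-\bar\rho v}{\rho}\big)}{\rho\,\varphi(a)}\,dv=\E\big[g'(\Phi(\bar\rho a+\rho\xi))\big],\]
which is non-decreasing in $p$.

Next we claim that
\begin{equation}\label{onestep}
\E[g(N_u)\,|\,\F_t]\leq K_{t,u}g(N_t).
\end{equation}
Condition on $\F_t$, and let $\Xi$ and $\Xi'$ be the normalized increments of $W$ over $[t,u]$ and $[u,1]$. Then $A=\{\rho\Xi+\bar\rho\Xi'\in\Gamma\}$ for a set $\Gamma$ of Gaussian measure $N_t=:\Phi(a)$, and $N_u$ is a function of $\Xi$. For $k\in[0,1]$, write $\{N_u>k\}=\{\Xi\in\Gamma_0\}$, where $\Gamma_0$ has measure $\Phi(a_0)$. By \eqref{borell},
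\begin{align*}
\E[(N_u-k)^+\,|\,\F_t]&=\P(\Xi\in\Gamma_0,\ \rho\Xi+\bar\rho\Xi'\in\Gamma)-k\Phi(a_0)\\
&\leq\E\Big[\Phi\Big(\frac{a+\rho\xi}{\bar\rho}\Big)-k;\,\xi>-a_0\Big]\leq\E\Big[\Big(\Phi\Big(\frac{a+\rho\xi}{\bar\rho}\Big)-k\Big)^+\Big].
\end{align*}
Thus \eqref{onestep} holds for $g(p)=(p-k)^+$. It holds with equality for affine $g$, and therefore it holds for all continuous convex $g$.

Now let $t_j=j/n$, and define $g_{n-1}:=G(t_{n-1},\cdot)$ and
\[g_j:=\max\big\{G(t_j,\cdot),\,K_{t_j,t_{j+1}}g_{j+1}\big\},\qquad j=n-2,\dots,0.\]
These functions are continuous and convex, so $g_j(N_{t_j})$ is a supermartingale by \eqref{onestep}. With $\tau_n:=\min\{\lceil n\tau\rceil,n-1\}/n$, we get $\E[G(\tau_n,N_{\tau_n})]\leq g_0(\Phi(-y))$. The right-hand side is the value of optimally stopping $G(t,N_t^*)$ on the grid, so it is at most the supremum in the lemma. Letting $n\to\infty$ and using bounded convergence completes the proof.
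\end{proof}

The next lemma bounds the wrong votes on $A$ from above and the correct votes on $A$ from below. Its two parts play the roles of hypercontractivity and reverse hypercontractivity at a stopping time.

\begin{lemma}\label{votes}
Let $z\geq\sqrt{2.7}$, and let $A$ be as in \eqref{event}. Let $\tau$ be a stopping time, and let $B\in\F_\tau$ satisfy $\P(B)\leq\alpha$.
\begin{enumerate}
\item[(i)] If $y=z$, then
\[\E[w_z(\tau);A\cap B]\leq C(z)\,\alpha^{2/3},\qquad\text{where}\quad C(z):=\frac{\sqrt3}{2b}\cdot\frac{e^{-z^2/3}}{\sqrt{2\pi}}.\]
\item[(ii)] If $\E[\tau]\leq m<1-\alpha$, then, with $s:=1-\alpha-m$ and $v:=\sqrt{(y^2+m)/s}$,
\[\E[w_z(\tau);A\cap B^c]\geq s\,e^{-\gamma\left(\frac{m}{1-\alpha}-\frac14\right)}\Phi(-v).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_z$. Replacing $\tau$ by $\tau\wedge1$ and $B$ by $B\cap\{\tau<1\}$ changes neither left-hand side, so we assume that $\tau\leq1$. The left-hand sides then equal $\E[w(\tau)N_\tau;B]$ and $\E[w(\tau)N_\tau;B^c]$.

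(i) Let $r_0:=\sqrt{2/3}/z$. We claim that
\begin{equation}\label{tangent}
\Phi(-x)\leq\frac{\varphi(r_0)}{c}\,e^{c^2/2-cx}\qquad\text{for }x\in\R\text{ and }0<c\leq b.
\end{equation}
Indeed, $e^{cx}\Phi(-x)$ is maximal at the point $u$ where $h(u)=c$, and its value there is $e^{cu}\varphi(u)/c=e^{c^2/2}\varphi(r(u))/c$. Since $z^2\geq2.7$, \eqref{sampford} gives
\[r_0(r_0+b)=\frac{2}{3z^2}+\Big(\frac23\Big)^{3/2}\Big(1+\frac1{z^2}\Big)<0.993<r(u)(r(u)+b).\]
Thus $r(u)>r_0$, and \eqref{tangent} follows.

Apply \eqref{tangent} with $x=(z-Z_t)/\sqrt{1-t}$ and $c=b\sqrt{1-t}$. By concavity of the logarithm, $\sqrt{1-t}\leq\frac{\sqrt3}{2}e^{-\frac23(t-\frac14)}$. Since $\gamma+\frac23=b^2$, we obtain
\begin{align*}
w(t)N_t^*&\leq\frac{\sqrt3\,\varphi(r_0)}{2b}\exp\Big(-b^2\big(t-\tfrac14\big)+\tfrac12b^2(1-t)-b(z-Z_t)\Big)\\
&=C(z)\exp\Big(bZ_t-\tfrac32b^2t\Big),
\end{align*}
where we used that $\frac34b^2-bz-\frac12r_0^2=-\frac13z^2$. The cube of the last exponential is a martingale with mean one. Lemma~\ref{comparison} with $G(t,p)=(w(t)p)^3$ therefore yields $\E[(w(\tau)N_\tau)^3]\leq C(z)^3$, and (i) follows from H\"older's inequality.

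(ii) Let $\psi(p):=(\min\{\Phi^{-1}(p),0\})^2$. Its derivative equals $2\Phi^{-1}(p)/\varphi(\Phi^{-1}(p))$ on $(0,\frac12]$ and zero on $[\frac12,1]$, so $\psi$ is convex. Let $\psi_n$ be obtained by replacing $\psi$ on $[0,\frac1n]$ with its tangent at $\frac1n$. We have $(1-t)\psi_n(N_t^*)\leq(Z_t-y)^2$, and $(Z_t-y)^2-t$ is a martingale. Lemma~\ref{comparison} with $G(t,p)=(1-t)\psi_n(p)-t$, followed by monotone convergence, shows that
\begin{equation}\label{EY}
\E[Y]\leq y^2+m,\qquad\text{where }Y:=(1-\tau)\psi(N_\tau)
\end{equation}
and $Y:=0$ on $\{\tau=1\}$. By the definition of $Y$, we have $w(\tau)N_\tau\geq\Psi(\tau,Y)$, where
\[\Psi(t,q):=w(t)\,\Phi\Big(-\sqrt{\frac{q}{1-t}}\Big)\quad\text{for }t<1,\qquad\Psi(1,q):=0.\]

The function $\Psi$ is non-increasing in each variable, and we claim that it is jointly convex on $[0,1]\times[0,\infty)$. Recall Craig's formula \cite{C},
\[\Phi(-x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2u)}\,du,\qquad x\geq0.\]
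It shows that $\Psi$ is a positive mixture of functions of the form
\[(1-t)e^{a(t,q)/(1-t)}=\sup_{\lambda>0}\big\{\lambda a(t,q)+(1-t)\lambda(1-\ln\lambda)\big\},\]
where $a(t,q)=-\gamma t(1-t)-cq$ and $c>0$. (At $t=1$ the supremum is zero, as required.) Since $a$ is convex, so is the supremum, which proves the claim.

Finally, apply Jensen's inequality under $\P(\,\cdot\,|\,B^c)$. Using $\P(B^c)\geq1-\alpha$, \eqref{EY} and the monotonicity of $\Psi$, we find that
\[\E[w(\tau)N_\tau;B^c]\geq(1-\alpha)\,\Psi\Big(\frac{m}{1-\alpha},\frac{y^2+m}{1-\alpha}\Big),\]
which is the bound in (ii).
\end{proof}

Let $R(\alpha,m)$ denote the bound in (ii) divided by the bound in (i), when $y=z=z_\alpha$. Substituting $\Phi(-v)=\varphi(v)/h(v)$ and $\alpha=\varphi(z)/h(z)$, we get
\begin{equation}\label{ratio}
R(\alpha,m)=\frac{2s}{\sqrt3}\cdot\frac{b}{h(v)}\cdot\big(\sqrt{2\pi}\,h(z)\big)^{2/3}e^{-D},
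\end{equation}
where
\begin{equation}\label{D}
D:=\gamma\Big(\frac{m}{1-\alpha}-\frac14\Big)+\frac{v^2}{2}-\frac{2z^2}{3}
=\gamma\Big(\frac{m}{1-\alpha}-\frac14\Big)+\frac{m}{2s}+\frac{2z^2(\alpha+m-\frac14)}{3s}.
\end{equation}

\begin{lemma}\label{numeric}
We have $R(\alpha,\frac14)>1$ for all $\alpha\in(0,0.05]$.
\end{lemma}

\begin{proof}
Here $s\geq0.7$ and $z\geq z_*:=z_{0.05}=1.64485\ldots$, with $2.705<z_*^2<2.706$. The logarithmic derivative of $z^2\Phi(-z)$ is $\frac2z-h(z)<0$, so $\alpha z^2\leq0.1353$. Since $\gamma\leq0.6z^2$,
\[D=\frac{\gamma\alpha}{4(1-\alpha)}+\frac1{8s}+\frac{2\alpha z^2}{3s}\leq0.022+0.179+0.129=0.33.\]
By \eqref{mills}, $h(v)^2\leq v^2+2\leq(z^2+1.65)/0.7$. Therefore
\[R\big(\alpha,\tfrac14\big)\geq\frac{1.4}{\sqrt3}\cdot\frac{2\sqrt{0.7}}{3}\,e^{-0.33}\,g(z)\geq0.324\,g(z),\]
where
\[g(z):=\frac{z+1/z}{\sqrt{z^2+1.65}}\big(\sqrt{2\pi}\,h(z)\big)^{2/3}.\]
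Using \eqref{mills} again,
\[\frac{g'(z)}{g(z)}=\frac{2z}{z^2+1}-\frac1z-\frac{z}{z^2+1.65}+\frac23r(z)\geq\frac{2z}{3(z^2+2)}-\frac{1}{z(z^2+1)},\]
and the last expression has the sign of $(2z^2+3)(z^2-2)>0$. Thus $g(z)\geq g(z_*)$. At $z_*$ the first factor of $g$ exceeds $1.079$, and $\sqrt{2\pi}\,h(z_*)=20e^{-z_*^2/2}>5.16$. Hence $g(z_*)>1.079\cdot2.98>3.21$, and $R(\alpha,\frac14)>1.04$.
\end{proof}

\noindent
{\em Proof of Theorem~\ref{main}.}
Let $T=1$, $i=i(\theta)$ and $B=\{d\neq i\}$, so that $\P_\theta(B)\leq\alpha$. We show, more generally, that
\begin{equation}\label{general}
\E_\theta[\tau]\leq m<1-\alpha\ \ \&\ \ R(\alpha,m)>1\quad\Longrightarrow\quad\P_\theta\big(V^z_{I\setminus\{i\}}(X_1)\geq V^z_{\{i\}}(X_1)\big)<\alpha.
\end{equation}
Suppose that the event on the right has probability at least $\alpha$. Since the law of $X_1$ has no atoms, this event contains some $A\in\sigma(X_1)$ with $\P_\theta(A)=\alpha=\Phi(-z)$. Integrating over $A$ and using \eqref{cond}, we get
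\[\E_\theta[w_z(\tau);A\cap B]\geq\E_\theta[w_z(\tau);A\cap B^c].\]
By Lemma~\ref{votes}, this forces $R(\alpha,m)\leq1$. This proves \eqref{general}.

Outside the event in \eqref{general} we have $d^z=i$, so the first assertion follows from Lemma~\ref{numeric}. For each $T>4M_\alpha$ there is a test with error bound $\alpha$ and $\sup_\theta\E_\theta[\tau]\leq T/4$, and hence $T_\alpha\leq4M_\alpha$. Finally, $\kappa\leq f$ and $f(0+)=\frac14$ give $\kappa(0+)=\frac14$.
\qed
\medskip

The function $f$ approaches $\frac14$ at a logarithmic rate, which was identified in \cite{DEW}. The next result shows that no choice of hypotheses speeds up this convergence, even if the hypotheses and the dimension are allowed to depend on $\alpha$.

\begin{proposition}\label{rate}
Let $L:=\ln(1/\alpha)$. For all sufficiently small $\alpha$,
\[f(\alpha)-\frac1{3L}\leq\kappa(\alpha)\leq f(\alpha).\]
In particular, $\kappa(\alpha)=\frac14+\frac{\ln L}{8L}+\mathcal O(\frac1L)$ as $\alpha\to0$.
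\end{proposition}

\begin{proof}
Let $z=z_\alpha$ and $\ell:=\ln(\sqrt{2\pi}\,h(z))$, so that $L=\frac12z^2+\ell$ and $\ell=\frac12\ln L+\mathcal O(1)$. Since $2\eta(\alpha)=L+o(1)$, we have
\[f(\alpha)=\frac14+\frac{\ell+o(1)}{2z^2}=\frac14+\frac{\ln L}{8L}+\mathcal O\Big(\frac1L\Big).\]
Put $m:=f(\alpha)-\frac{1}{3L}=\frac14+\delta$. As $z^2/L\to2$, we have $2z^2\delta=\ell-\frac43+o(1)$. In particular, $z^2\delta^2\to0$ and $s\to\frac34$. Using also $\alpha z^2\to0$, \eqref{D} becomes
\[D=\frac49z^2\delta+\frac16+\frac89z^2\delta+o(1)=\frac23\ell-\frac{13}{18}+o(1).\]
Moreover, $b/h(v)\to1/\sqrt3$. By \eqref{ratio},
\[R(\alpha,m)\to\tfrac12e^{13/18}>1.\]
For small $\alpha$, \eqref{general} therefore gives $T_\alpha\leq M_\alpha/m$ in every testing problem.
\end{proof}

One might hope that $\kappa=f$, or at least that $\kappa\geq\frac14$ on all of $(0,\frac12)$. Both statements are false.

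\begin{proposition}\label{examples}
For every $\alpha\in(0,\frac12)$ we have $\kappa(\alpha)<f(\alpha)$ and $\kappa(\alpha)\leq1-2\alpha$.
\end{proposition}

\begin{proof}
We use the classical threshold effect for orthogonal signals. Fix $a\geq0$ and $t_0>0$. Let $J=\{0\}\cup(\{-1,1\}\times\{1,\dots,n\})$, with unit vectors $e_0$ and $e_{i,j}$. Put $\mu:=\sqrt{2(\ln n)/t_0}$ and
\[\Theta_i:=\{iae_0+\mu e_{i,j}:1\leq j\leq n\},\qquad i=\pm1.\]
Let $X'$ consist of all coordinates of $X$ except $X^0$. All limits below are taken as $n\to\infty$.

If $t>t_0$, then the largest coordinate of $X'_t$ identifies $i(\theta)$ with probability tending to one, uniformly in $\theta$. Indeed, one coordinate of $X'_t/\sqrt t$ has mean $\sqrt{2(t/t_0)\ln n}$, while the others all lie below $\sqrt{2\ln(2n)}$ with probability tending to one.

If $t<t_0$, let $\theta$ be uniformly distributed on $\Theta_i$. The law of $X'$ on $[0,t]$ then has density
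\[\Lambda_n=\frac1n\sum_{j=1}^n\exp\big(\mu X_t^{i,j}-\mu^2t/2\big)\]
with respect to the driftless law $\P_0$. For independent centred variables and $1\leq p\leq2$, the von Bahr--Esseen inequality \cite{BE} states that $\E|\sum_jY_j|^p\leq2\sum_j\E|Y_j|^p$. Choosing $1<p<\min\{2,t_0/t\}$, we get
\[\E_0|\Lambda_n-1|^p\leq4n^{(p-1)(pt/t_0-1)}\to0.\]
Under both mixtures, $X'$ is therefore asymptotically pure noise in total variation, and it is independent of $X^0$. By the Neyman--Pearson lemma, every test with fixed sample size at most $t$ has maximal error probability at least $\Phi(-a\sqrt t)-o(1)$.

First take $a=1$ and $t_0=z_\alpha^2$. Then $T_\alpha\to z_\alpha^2$. Run the SPRT $\tau_\alpha$ on $X^0$, and if it has not stopped at time $2t_0$, decide by the largest coordinate of $X'_{2t_0}$. The untruncated SPRT errs after time $2t_0$ with a positive probability that does not depend on $n$. The new test thus has error bound $\alpha$ for large $n$, and
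\[\kappa(\alpha)\leq\frac{\E_1[\tau_\alpha\wedge2t_0]}{z_\alpha^2}<f(\alpha).\]

Next take $a=0$ and $t_0=1$, so that $T_\alpha\to1$. Fix $\alpha'\in(0,\alpha)$ and $t>1$. With probability $2\alpha'$, guess at time zero by tossing a fair coin, and otherwise decide by the largest coordinate of $X'_t$. For large $n$ this test has error bound $\alpha$, so $\kappa(\alpha)\leq(1-2\alpha')t$. Now let $\alpha'\uparrow\alpha$ and $t\downarrow1$.
\end{proof}

\begin{remark}
Thus $\kappa(\alpha)<\frac14$ for $\alpha>\frac38$, and some restriction on $\alpha$ is necessary in Theorem~\ref{main}. We have not determined where in $[0.05,\frac38]$ the bound $\frac14$ first fails.
\end{remark}

\section{The asymmetric case}\label{sec4}

We now let the error bound depend on the true parameter. Consider first two arbitrary hypotheses $H_{-1}$ and $H_1$, together with the requirement
\begin{equation}\label{asym}
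\sup_{\theta\in\Theta_{-1}}\P_\theta(d=1)\leq\alpha\qquad\&\qquad\sup_{\theta\in\Theta_1}\P_\theta(d=-1)\leq\beta.
\end{equation}
For simple hypotheses, the factor 4 under \eqref{asym} was obtained in \cite{DEW}. It holds in general.

\begin{theorem}\label{mainasym}
Let $\alpha,\beta\in(0,0.05]$. If a sequential test satisfies \eqref{asym} and $\E_\theta[\tau]\leq T/4$ for all $\theta\in\Theta$, then some test with fixed sample size $T$ satisfies \eqref{asym}.
\end{theorem}

The weights in \eqref{weights} are tuned to one error level. By combining votes with different weights, in the spirit of Lepski's method \cite{Le}, one can serve all levels at once, for any number of hypotheses.

\begin{theorem}\label{alllevels}
For every test $(\tau,d)$ and every $T>0$, there is a fixed-sample test $(T,\hat d)$ with the following property. For all $\theta\in\Theta$ and all $\alpha\in(0,0.01]$ such that $\E_\theta[\tau]\leq T/4$ and $\P_\theta(d\neq i(\theta))\leq\alpha$, we have
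\begin{equation}\label{all}
\P_\theta(\hat d\neq i(\theta))\leq\frac{35\,\alpha}{\sqrt{\ln(1/\alpha)}}.
\end{equation}
\end{theorem}

Both proofs use the following tail bounds for the votes, where $T=1$.

\begin{lemma}\label{tails}
Let $z\geq\sqrt{2.7}$, $y>0$ and $i=i(\theta)$. Assume that $\E_\theta[\tau]\leq\frac14$ and $\P_\theta(d\neq i)\leq\alpha\leq0.05$, and put $s=\frac34-\alpha$ and $v=\sqrt{(y^2+\frac14)/s}$. Then
\begin{align}
\P_\theta\big(V^z_{I\setminus\{i\}}(X_1)>\lambda\big)&<\Phi(-z)&&\text{if}\quad\lambda\geq\frac{C(z)\,\alpha^{2/3}}{\Phi(-z)},\label{tail1}\\
\P_\theta\big(V^z_{\{i\}}(X_1)\leq\lambda\big)&<\Phi(-y)&&\text{if}\quad\lambda<s\,e^{-\frac{\gamma(z)\alpha}{4(1-\alpha)}}\,\frac{\Phi(-v)}{\Phi(-y)}.\label{tail2}
\end{align}
\end{lemma}

\begin{proof}
If one of the bounds fails, then the event in question contains some $A\in\sigma(X_1)$ of probability exactly $\Phi(-z)$ or $\Phi(-y)$, respectively. Integrating the vote over $A$ and using \eqref{cond}, we contradict the corresponding part of Lemma~\ref{votes}.
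\end{proof}

\noindent
{\em Proof of Theorem~\ref{mainasym}.}
Let $T=1$. By symmetry we may assume that $\beta\leq\alpha$, so that $z:=z_\beta\geq y:=z_\alpha$. Define $\lambda(x):=C(x)\Phi(-x)^{-1/3}$, and accept $H_{-1}$ precisely when
\[V^z_{\{-1\}}(X_1)>\lambda(z).\]
Under $H_1$, the error probability is less than $\beta$, by \eqref{tail1} with $\beta$ in place of $\alpha$. Under $H_{-1}$, it is less than $\alpha$ by \eqref{tail2}, provided that
\begin{equation}\label{need}
\lambda(z)e^{c\gamma(z)}<\frac{s\,\Phi(-v)}{\alpha},\qquad\text{where }c:=\frac{\alpha}{4(1-\alpha)}\leq\frac1{76}.
\end{equation}
The right-hand side does not depend on $z$, and for $z=y$ the inequality is Lemma~\ref{numeric}. Moreover, $b'(z)>0$ and $\gamma'(z)<z$, so by \eqref{mills} the logarithmic derivative of the left-hand side is
\[-\frac{b'(z)}{b(z)}-\frac{2z}3+\frac{h(z)}3+c\gamma'(z)\leq-\frac z3+\frac1{3z}+\frac z{76}<0.\]
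Hence \eqref{need} holds for all $z\geq y$.
\qed
\medskip

\noindent
{\em Proof of Theorem~\ref{alllevels}.}
Let $T=1$. For an integer $k\geq2$, say that $i\in I$ passes level $k$ if
\[V^{\sqrt{2k}}_{I\setminus\{i\}}(X_1)\leq\lambda_k:=\tfrac13e^{-k/3}.\]
Let $\hat d=i$ if, for some $k$, the index $i$ passes level $k$ while no other index passes any level $l\geq k$. At most one index has this property. If none has it, let $\hat d$ be a fixed element of $I$.

Take $\theta$ and $\alpha$ as in the theorem, and let $i=i(\theta)$ and $k:=\lfloor\ln\frac1{8\alpha}\rfloor$. Then $k\geq2$ and $\alpha\leq e^{-k}/8$. For $z=\sqrt{2k}$ we have $h(z)<\frac32b$ by \eqref{mills}, so
\[\frac{C(z)\,\alpha^{2/3}}{\Phi(-z)}=\frac{\sqrt3\,h(z)}{2b}\,e^{k/3}\alpha^{2/3}\leq\frac{3\sqrt3}{16}e^{-k/3}<\lambda_k.\]
By \eqref{tail1}, the index $i$ fails level $k$ with probability less than $\Phi(-\sqrt{2k})$.

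If some $j\neq i$ passes a level $l\geq k$, then $V^{\sqrt{2l}}_{\{i\}}(X_1)\leq\lambda_l$. We bound the probability of this event by \eqref{tail2}, with $z^2=2l$ and $y^2=k+l\geq4$. Since $s\geq0.7$, \eqref{mills} gives
\[\frac{s\,h(y)}{h(v)}\geq0.7\sqrt{\frac{0.7y^2}{y^2+1.65}}\geq0.49.\]
Furthermore, $\frac{1-s}{2s}=\frac16+\frac{2\alpha}{3s}\leq\frac16+\alpha$, $\gamma(z)\leq1.2l$ and $3\alpha k\leq\frac38ke^{-k}\leq0.11$. Therefore
\begin{align*}
\frac{\gamma(z)\alpha}{4(1-\alpha)}+\frac{v^2-y^2}{2}&\leq\alpha l+\Big(\frac16+\alpha\Big)(k+l)+\frac1{8s}\\
&\leq\frac l3-\Big(\frac16-2\alpha\Big)(l-k)+3\alpha k+0.18\leq\frac l3+0.29.
\end{align*}
The upper limit for $\lambda$ in \eqref{tail2} is thus at least $0.49e^{-0.29}e^{-l/3}>\lambda_l$, so the event has probability less than $\Phi(-\sqrt{k+l})$.

Summing over the levels and using $\Phi(-x)\leq\varphi(x)/x$, we find that
\[\P_\theta(\hat d\neq i)\leq\Phi(-\sqrt{2k})+\sum_{l\geq k}\Phi(-\sqrt{k+l})\leq\frac{e^{-k}}{\sqrt{4\pi k}}\Big(1+\frac1{1-e^{-1/2}}\Big)\leq\frac{e^{-k}}{\sqrt k}.\]
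Finally, $e^{-k}\leq8e\alpha$ and $\ln(1/\alpha)\leq k+\ln(8e)\leq2.54k$. Since $8e\sqrt{2.54}<35$, this proves \eqref{all}.
\qed

\begin{remark}
The constant 35 has not been optimized, and \eqref{all} improves on $\alpha$ only when $\alpha$ is extremely small. The order in \eqref{all}, however, is the best possible. In Wald's problem, take the SPRT $\tau_\alpha$ and $T=4\eta(\alpha)=2\ln(1/\alpha)+o(1)$. Every test with fixed sample size $T$ then has maximal error probability at least
\[\Phi(-\sqrt T)=(1+o(1))\frac{\alpha}{\sqrt{4\pi\ln(1/\alpha)}}\qquad\text{as }\alpha\to0.\]
\end{remark}

\end{document}
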